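# Removing strong spikes in total variation: a data transformation for high-dimension, low-sample-size inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider high-dimensional data with strongly spiked eigenvalues. Existing theory adjusts for the spikes one statistic at a time. We show that they can be removed from the data themselves. Suppose that $n$ observations in dimension $p$ consist of $k$ factors of variance at least $\lambda$, with random loadings, plus Gaussian noise with an unknown, well-conditioned covariance matrix. If $k\{(n/p)^{1/2}+(p/n)^{1/2}/\lambda\}\to0$, the principal component residuals, written in a random basis, are within $o(1)$ in total variation of $n-k$ independent noise vectors. The condition is sharp for these residuals, and no transformation can lower the scale $(p/n)^{1/2}$ for $\lambda$. A variant of the transformation retains class means and a new observation, so that every classifier attains the error rate that it has without spikes. For arbitrary fixed eigenvectors, the same holds for every distance-based procedure.

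## 1 Introduction

In high-dimension, low-sample-size (HDLSS) data, the dimension $p$ is much larger than the number $n$ of observations. Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of the covariance matrix $\Sigma$. Much of the theory for such data assumes that
$$c_0^{-1}\le\lambda_p\le\lambda_1\le c_0 \tag{1}$$
for a constant $c_0$, or a close variant. Examples are the classifiers of Bickel and Levina (2004) and Cai and Liu (2011), and the sharp classification boundary of Fan, Jin and Yao (2013). Aoshima and Yata (2018, 2019) argued that microarray data instead follow the strongly spiked eigenvalue (SSE) model,
$$\liminf_{p\to\infty}\lambda_1^2/\operatorname{tr}(\Sigma^2)>0. \tag{2}$$

Their remedy is a data transformation. Let $H$ contain the $k$ leading eigenvectors, and let $A=I-HH^T$. The transformed observations $Ax_j$ have no spikes. However, they cannot be computed, and the sample eigenvectors need not even be consistent. Aoshima and Yata therefore estimate one statistic of the transformed data, with bias corrections designed for that statistic. The normal limit for their classifier requires distinct spikes. When the other eigenvalues satisfy (1), it also requires $\lambda_1=o\{(np)^{1/2}\}$. This excludes spikes of order $p$, which they find in two of their six data sets.

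Other work also treats particular statistics. Fan, Liao and Mincheva (2013) studied thresholded residual covariances. Following Leek and Storey (2007), Wang et al. (2017) and McKennan and Nicolae (2019) showed that the estimated effect on a single gene has the same limit law as if the factors were observed. Cai, Han and Pan (2020) obtained the limit law of the largest non-spiked eigenvalue. Support vector machines under spikes were studied by Nakayama (2026), and random forests after spike removal in arXiv:2612.41815.

In this paper, we ask whether one can compute a matrix whose whole distribution is that of a sample without spikes. If so, results proved under (1) apply to SSE data with no further analysis. We show that this is possible when
$$\rho=k\Big\{\Big(\frac np\Big)^{1/2}+\frac1\lambda\Big(\frac pn\Big)^{1/2}\Big\}\to0, \tag{3}$$
where $\lambda$ is a lower bound for the spikes.

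For fixed $k$, condition (3) says that $p/n\to\infty$ and that $\lambda$ is of larger order than $(p/n)^{1/2}$, the scale of the phase transition of Baik, Ben Arous and Péché (2005). In particular, it holds for spikes of order at least $p^{1/2}$, as in (2), whenever $n\to\infty$ and $p/n\to\infty$. The spikes may be tied or arbitrarily large, and their number may diverge. The scores may be non-Gaussian and dependent. The noise covariance is unstructured and is never estimated.

Our main theorems do assume more about the noise than Aoshima and Yata (2019): it is Gaussian, satisfies (1), and has the same covariance in both classes. Section 5 gives a weaker conclusion without these assumptions.

The proofs use two earlier ideas. The first is conditioning on leading singular vectors, which Choi, Taylor and Tibshirani (2017) used to construct rank tests in white noise. The second is the second-moment method that shows a weak random spike to be undetectable; see Onatski, Moreira and Hallin (2013) and Cai, Ma and Wu (2015). Here it must be applied to singular distributions and to directions chosen from the data.

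The paper is organized as follows. In Section 2, we study the distribution of principal component residuals. In Section 3, we define the transformation and give the main results and their sharpness. In Section 4, we apply them to classification. In Section 5, we consider non-Gaussian noise. Section 6 contains the proofs.

Throughout, $p\to\infty$, and $n$, $k\ge1$, $\lambda$ and all matrices may depend on $p$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $P_M$ for the orthogonal projector onto the column space of $M$. A *frame* is a matrix with orthonormal columns. We write $\xi\approx\xi'$ if the total variation distance $d_{TV}$ between the laws of $\xi$ and $\xi'$ tends to zero. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

## 2 Distribution of principal component residuals

Let $X$ be a $p\times n$ random matrix with density $q$, where $p\ge n>k$. Let $s_1>\cdots>s_n$ be its singular values, and let
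$$X_{[k]}=\hat H\operatorname{diag}(s_1,\dots,s_k)\hat U^T$$
be its best approximation of rank $k$. Fix a matrix $K$ with $p$ rows, possibly zero, and consider the affine space
$$\mathcal A=\{X':\ \hat H^TX'=\hat H^TX,\quad X'\hat U=X\hat U,\quad K^TX'=K^TX\}.$$
Let $\nu$ be the conditional law of $X$ given $(X_{[k]},K^TX)$. Let $\gamma$ be the law on $\mathcal A$ with density proportional to $q$. Thus $\gamma$ is the conditional law that would be correct if $\hat H$ and $\hat U$ had been fixed in advance.

**Theorem 1.** *Assume that $q(X)\exp\{\|X\|_F^2/(2\omega)\}$ is log-concave on every affine space on which $K^TX$ is constant. Then*
$$\mathbb E\,d_{TV}(\nu,\gamma)\le2\,\mathbb E\min\Big\{1,\ \sum_{r=1}^k\frac{\{(n-k)\omega\}^{1/2}}{s_r-s_{k+1}}\Big\}.$$

The assumption holds for independent Gaussian columns with arbitrary means and nonsingular covariances at most $\omega I$. The dimension $p$ does not appear in the bound. For fixed $k$ and $\omega$, the gap need only be large compared with $n^{1/2}$, although the noise may have norm of order $p^{1/2}$.

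## 3 Data transformation

### 3.1 Models

We observe the $p\times n$ matrix
$$X=HF^T+Y,\qquad Y=BD^T+E. \tag{4}$$
Here $H$ is a $p\times k$ frame of spike directions, and $F$ is the $n\times k$ matrix of scores. The design $D$ is a known $n\times d$ matrix of fixed rank $d\ge0$, and $B$ is an unknown nonrandom matrix of means. The columns of $E$ are independent $N_p(0,\Omega)$ vectors, and $E$ is independent of $(H,F)$.

A random $p\times O(k)$ matrix $\Psi$ is called *diffuse* if the following holds. For each $\eta>0$ there are constants $c,C$ and, for all large $p$, an event $\mathcal G$ of probability at least $1-\eta$ on which $\|\Psi\|\le C$, such that
$$\mathbb E[\exp(cp\|a^T\Psi\|^2);\mathcal G]\le e^{Ck}\quad\text{for all unit vectors }a, \tag{5}$$
$$\mathbb P(\|\Psi w-a\|\le t,\ \mathcal G)\le(Ct)^{cp}\quad\text{for all unit vectors }w,\ a\in\mathbb R^p,\ t>0. \tag{6}$$
If (6) is not required, $\Psi$ is called *incoherent*.

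**Remark 1.** A uniformly distributed frame is diffuse. More generally, let the $p\times k$ matrix $Z$, $k=o(p)$, have independent centered entries with uniformly bounded densities and sub-Gaussian norms. Let $M$ be nonrandom with $\|M\|,\|M^{-1}\|\le C$. Then an orthonormal basis of the loadings $MZ$ is diffuse; see Lemma 6.1.

We consider two models. In each, $\mathcal C$ denotes the space in which the columns of $Y$ lie.

**(M-i)** *Random loadings.* $H$ is diffuse, and $\mathcal C=\mathbb R^p$.

**(M-ii)** *Fixed eigenvectors.* $H$ is nonrandom and arbitrary, $H^TB=0$, $\Omega H=0$, and $F$ has a density. Here $\mathcal C$ is the orthogonal complement of the columns of $H$.

Under (M-ii), $Y=AX$ is exactly the ideal transformed data of Aoshima and Yata (2019).

Let $m=n-k$ if $d=0$, and $m=n-2k-d$ if $d\ge1$. We choose an $m\times d$ design $D_*$. The target of the transformation is the spike-free sample
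$$Y_*=BD_*^T+E_*,$$
where $E_*$ has $m$ independent $N_p(0,\Omega)$ columns. We assume the following conditions.

**(C-i)** The eigenvalues of $\Omega$ on $\mathcal C$ lie in $[c_0^{-1},c_0]$, and $\|BD^T\|^2=O(p)$.

**(C-ii)** $\Gamma=F^T(I-P_D)F$ is invertible, $\|\Gamma^{-1}\|=O_P\{1/(n\lambda)\}$, and $\|P_DF\Gamma^{-1/2}\|^2=O_P(k/n)$.

**(C-iii)** If $d=0$, then $k\le n/2$. If $d\ge1$, then $D_*^TD_*\preceq(1-\varepsilon)D^TD$ for some $\varepsilon\in(0,1)$ with $k/(n\varepsilon)\to0$.

**Remark 2.** For fixed $k$, (C-ii) holds if the rows of $F$ are $\Lambda^{1/2}z_j$, where $\Lambda\succeq\lambda I$ and the $z_j$ are i.i.d. from a fixed density with mean zero and identity covariance. In general, the rows need not be independent or identically distributed, so two classes may have different spikes. The last part of (C-ii) excludes confounding between the scores and the design. It corresponds to the first part of condition (C-vii) in Aoshima and Yata (2019).

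### 3.2 The transformation

1. If $d\ge1$, draw a uniform frame $O_1$ of $\lfloor(n-d)/2\rfloor$ vectors orthogonal to the columns of $D$. If $d=0$, put $O_1=I_n$. Let $P_1=O_1O_1^T$ and $P_2=I-P_1$. Let $\hat H$ contain the $k$ leading left singular vectors of $X_1=XO_1$.

2. Let $\Pi$ be the projector onto the span of the in-sample scores $P_1X^T\hat H$ and the out-of-sample scores $P_2X^T\hat H$.

3. Put
$$\tilde D=(I-\Pi)D,\qquad D_+=\begin{pmatrix}D_*\\(\tilde D^T\tilde D-D_*^TD_*)^{1/2}\end{pmatrix}.$$
Draw $R_+$ uniformly among the $n\times(m+d)$ frames with $R_+R_+^T=I-\Pi$ and $R_+D_+=\tilde D$. Let $R$ consist of its first $m$ columns, and output
$$W=XR.$$

If these steps are not defined, put $W=0$. We show that this has probability tending to zero. By construction,
$$R^TR=I_m,\qquad R^TD=D_*,\qquad \hat H^TW=0. \tag{7}$$
When $d=0$, $W$ is the ordinary residual $X-X_{[k]}$, written in a random orthonormal basis of its row space.

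### 3.3 Distribution of the transformed data

**Theorem 2.** *Assume (M-i), (C-i) to (C-iii) and (3). Then*
$$W\approx Y_*.$$
*Furthermore, for every sequence of nonrandom Borel sets $\mathcal B$,*
$$\mathbb P(W\in\mathcal B\mid H,F)-\mathbb P(Y_*\in\mathcal B)=o_P(1).$$

The second assertion says that any given procedure behaves as it does on spike-free data, for all but a vanishing fraction of the loadings and scores. Some randomness of $H$ is unavoidable here: an arbitrarily large spike along the first coordinate destroys the information in that coordinate. For fixed eigenvectors we have the following result.

**Theorem 3.** *Assume (M-ii), (C-i) to (C-iii) and (3). Then*
$$AW\approx Y_*,\qquad \|W-AW\|^2=O_P(p/\lambda),\qquad W^TW\approx Y_*^TY_*.$$

The last assertion covers all inner products and pairwise distances jointly.

When $d=0$, each spike costs exactly one observation, and $n$ may stay fixed. In that case the eigenvalues of $W^TW$ are the $n-k$ smallest eigenvalues of $X^TX$. Hence all the non-spiked sample eigenvalues jointly have, up to $o(1)$ in total variation, their law for a spike-free sample of size $n-k$. If $\lambda$ is of order $p$, condition (3) reduces to $k^2n/p\to0$.

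**Remark 3.** Any consistent estimator may replace $k$. For example, count the eigenvalues of $X_1^TX_1$ that exceed the smallest one by more than $t(np)^{1/2}$. By (10) below and Weyl's inequality, this count is consistent if $t\to\infty$ and $t(p/n)^{1/2}/\lambda\to0$. For $\lambda\ge cp^{1/2}$ and $n\to\infty$, one may take $t=\log n$.

### 3.4 Sharpness

The first part of the next theorem shows that (3) cannot be weakened for the transformation above. The second shows that no transformation works uniformly at the scale $\lambda\asymp(p/n)^{1/2}$.

**Theorem 4.** *Let $d=0$.*

*(i) Assume $\Omega=I_p$, $F^TF=n\lambda I_k$ and $2k\le n\le p$. If $\|W\|_F\approx\|Y_*\|_F$, then (3) holds.*

*(ii) Let $n\to\infty$, $n/p\to0$ and $n/2\le m'\le n$. For $a>0$, put $\theta_a=a(np)^{-1/2}$, $v_a=(1+\theta_a)^{-1}$ and*
$$X^{(a)}=v_a^{1/2}(Z+\theta_a^{1/2}bf^T).$$
*Here $Z$ and $b$ have standard normal entries, $f$ has uniform $\pm1$ entries, and all entries are independent. For every sufficiently small $a>0$, there is no sequence of randomized transformations that, for both $a'=a$ and $a'=2a$, maps $X^{(a')}$ to within $o(1)$ in total variation of $m'$ independent $N_p(0,v_{a'}I)$ vectors.*

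The matrix $X^{(a)}$ follows (M-i) with $k=1$, $\Omega=v_aI$ and $\lambda=a(p/n)^{1/2}$.

## 4 Classifiers by the data transformation

Suppose that $X$ consists of $n_i$ observations from population $\pi_i$, $i=1,2$, followed by a new observation $x_0$. Thus $n=n_1+n_2+1$. Let the three columns of $D$ be the indicators of these three groups. When $x_0\in\pi_i$, we have $B=(\mu_1,\mu_2,\mu_i)$. The second part of (C-i) holds if $\|\mu_1\|^2+\|\mu_2\|^2=O(p/n)$. This includes bounded signals, as well as the critical order $(p/n)^{1/2}$ for distance-based classification.

Assume $k=o(n)$ and put $\varepsilon=(k/n)^{1/2}$. Choose $m_i\le n_i$ with $m_1+m_2=n_1+n_2-2k-3$. Let $D_*$ be $(1-\varepsilon)^{1/2}$ times the indicator matrix of groups of sizes $m_1$, $m_2$ and $1$. Then (C-iii) holds.

Take any classifier and apply it to $(1-\varepsilon)^{-1/2}W$, treating the last column as the new observation. Let $e(i)$ be its error rate when $x_0\in\pi_i$. Let $e_0(i)$ be the error rate of the same classifier for the spike-free populations $N_p\{\mu_i,\Omega/(1-\varepsilon)\}$, with training sizes $m_1,m_2$.

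**Corollary 1.** *Assume (C-i), (C-ii) and (3). Then*
$$e(i)-e_0(i)\to0\quad\text{for }i=1,2$$
*for every classifier under (M-i). Under (M-ii), the same holds for every classifier that depends on the data only through inner products or distances.*

Thus the cost of the spikes is $2k+3$ observations and a factor $1+o(1)$ in the covariance. Sparsity of $\mu_1-\mu_2$, $\Omega$, $\Omega^{-1}$ or $\Omega^{-1}(\mu_1-\mu_2)$ is unchanged, so under (M-i) the corollary applies to sparse discriminant rules. Under (M-ii), it applies to support vector machines, distance-weighted discrimination, nearest neighbors and radial kernel methods.

For example, take the distance-based classifier of Aoshima and Yata (2014), with $n_1\asymp n_2$ and $\|\mu_1-\mu_2\|^2=o(p/n)$. Their normal limit for spike-free data and Corollary 1 give
$$e(i)=\mathbb P\Big[N(0,1)>\frac{\|\mu_1-\mu_2\|^2}{2\{(n_1^{-1}+n_2^{-1})\operatorname{tr}(\Omega^2)\}^{1/2}}\Big]+o(1).$$
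In the present model, this is the error rate in Theorem 6 of Aoshima and Yata (2019), now with no upper bound on the spikes and no separation between them.

**Remark 4.** Theorem 2 holds along every admissible sequence of parameters. It is therefore uniform over $(B,\Omega)$ satisfying (C-i) with given constants. Conversely, for a given law of $(H,F)$, one can simulate $X$ from $Y$. Hence, for any bounded loss, the minimax risk based on $X$ lies between the spike-free minimax risks for the designs $D$ and $D_*$, up to $o(1)$.

## 5 Non-Gaussian noise

In this section, the law of $Y$ is arbitrary and (C-i) to (C-iii) are not assumed. Let $\hat P$ be the projector onto the $k$ leading right singular vectors of $X$.

**Theorem 5.** *Let $X=HF^T+Y$, where $H$ is a nonrandom frame, $H^TY=0$ and $k\le n/2$. Assume that $F$ is independent of $Y$ and has independent $N_k(0,\Lambda)$ rows with $\Lambda\succeq\lambda I$. Assume that, for some numbers $\kappa$ and $\psi$,*
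$$\|Y^TY-\kappa I\|_F^2=O_P(n^2\psi),\qquad k\psi/\lambda^2\to0.$$
*Then $(Y,\hat P)\approx(Y,P_F)$ and $\|(X-Y)(I-\hat P)\|_F^2=O_P(k\psi/\lambda)$.*

Up to the stated remainder, the residual $X(I-\hat P)$ therefore has asymptotically the law of $X(I-P_F)$, the residual from a regression on the true scores. For i.i.d. centered columns of $Y$ with covariance $\Omega$ that satisfy the moment condition (A-i) of Aoshima and Yata (2019), one may take $\psi=\operatorname{tr}(\Omega^2)$. For fixed $k$, the condition on $\lambda$ is then a strict form of (2). The conclusion is weaker than that of Theorem 3, because regression residuals of non-Gaussian data do not in general form an independent sample.

## 6 Proofs

We use two standard bounds without comment; see Vershynin (2018). A standard Gaussian $a\times b$ matrix has norm $O_P(a^{1/2}+b^{1/2})$. If $E$ has at most $n\le p$ independent $N_p(0,\Omega)$ columns and $\|\Omega\|\le c_0$, then $\|E^TE-\operatorname{tr}(\Omega)I\|=O_P\{(np)^{1/2}\}$.

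In Sections 6.2 to 6.6, we assume (3) and (C-iii), so that $k\le m\asymp n=o(p)$. We put
$$\tau=1+p/(n\lambda),\qquad\text{so that}\qquad\rho=k\tau(n/p)^{1/2},\quad \tau/\lambda\le\rho^2.$$

### 6.1 Proof of Theorem 1

In the coordinates of the singular value decomposition, Lebesgue measure on $p\times n$ matrices is proportional to
$$\prod_is_i^{p-n}\prod_{i<j}(s_i^2-s_j^2)\,ds$$
times the uniform measures on the two frames of singular vectors (Muirhead, 1982). The residual $X-X_{[k]}$ ranges over a space of $(p-k)\times(n-k)$ matrices. The same formula holds on that space, with the same exponent $p-n$. Comparing the two formulas, and then conditioning on the linear function $K^TX$, we obtain
$$d\nu=J\,d\gamma,\qquad J(X')\propto\prod_{r=1}^k\prod_{j=1}^{n-k}(s_r^2-t_j^2)_+ .$$
Here $t_1\ge\cdots\ge t_{n-k}$ are the leading singular values of $X'-X_{[k]}$.

Let $T=\{(n-k)\omega\}^{1/2}\sum_{r\le k}(s_r-t_1)^{-1}$ if $t_1<s_k$, and $T=\infty$ otherwise. The vector of singular values is a 1-Lipschitz function of $X'$, and $2t_j/(s_r^2-t_j^2)\le(s_r-t_1)^{-1}$. Hence, almost everywhere on $\{t_1<s_k\}\subset\mathcal A$,
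$$\omega^{1/2}\|\nabla\log J\|_F\le T,\qquad\omega^{1/2}\|\nabla T\|_F\le T^2.$$
The Lipschitz function $f=J\,(1-T)_+$ therefore satisfies $\omega^{1/2}\|\nabla f\|_F\le JT\,1\{T<1\}$.

We now use the inequality
$$\int\Big|f-\int f\,d\gamma\Big|\,d\gamma\le(\pi\omega/2)^{1/2}\int\|\nabla f\|_F\,d\gamma.$$
For $N(0,\omega I)$ it is due to Pisier (1986). It extends to $\gamma$ because a law with a log-concave density relative to $N(0,\omega I)$ is a 1-Lipschitz image of $N(0,\omega I)$ (Caffarelli, 2000). Since $\int|J-f|\,d\gamma=\int\min(1,T)\,d\nu$, we get
$$2d_{TV}(\nu,\gamma)=\int|J-1|\,d\gamma\le\{2+(\pi/2)^{1/2}\}\int\min(1,T)\,d\nu.$$
Taking expectations completes the proof. $\square$

### 6.2 Diffuse matrices

The event $\mathcal G$ in (5) and (6) may be taken to depend on $\Psi$ only. Indeed, replacing it by $\{\mathbb P(\mathcal G\mid\Psi)\ge1/2\}$ at most doubles $\eta$ and the two bounds.

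**Lemma 6.1.**

*(a) Let $\Psi$ be incoherent, let $L$ be a nonrandom $p\times O(k)$ matrix with $\|L\|\le C$, and let $\mathcal G'\subset\mathcal G$ have probability at least $1/2$. Then*
$$\mathbb E[\exp(t\|L^T\Psi\|^2)\mid\mathcal G']\le\exp(Ckt/p)\quad\text{for }0\le t\le cp.$$

*(b) Let $\Psi$ be diffuse and let $\mathcal S$ be a nonrandom subspace of dimension $o(p)$. Then*
$$\mathbb P\Big\{\min_{\|w\|=1}\operatorname{dist}(\Psi w,\mathcal S)\le t,\ \mathcal G\Big\}\le(Ct)^{cp}.$$

*(c) Both properties pass from $\Psi$ to $M\Psi T$ if $M$ is nonrandom with $\|M\|,\|M^{-1}\|\le C$, and $\|T\|,\|T^{-1}\|=O_P(1)$. If $\Psi_1$ and $\Psi_2$ are incoherent, so is $(\Psi_1,\Psi_2)$. If $\Psi_1$ is diffuse, and $\Psi_2$ is diffuse given $\Psi_1$ with nonrandom constants, then $(\Psi_1,\Psi_2)$ is diffuse.*

*(d) The following are diffuse: the frames in Remark 1; a uniform frame of $k$ vectors in a subspace of dimension at least $p/2$; and, under (C-i), a matrix of $k$ independent $N_p(0,\Omega/p)$ columns.*

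*Proof.* (a) We have $\|L^T\Psi\|\le2\max_v\|(Lv)^T\Psi\|$, where $v$ runs over a net of $5^{O(k)}$ unit vectors. Thus (5) gives the claim at $t=cp$, and Jensen's inequality gives it for smaller $t$.

(b) For $t\le1$, take $t$-nets of the unit sphere and of the ball of radius $C$ in $\mathcal S$. There are at most $(C/t)^{o(p)}$ pairs of net points. Apply (6) to each pair.

(c) The first assertion follows from (5) and (b), and the second from the Cauchy–Schwarz inequality. For the third, let $w=(w_1,w_2)$ and $t\le1/4$. If $\|w_2\|\ge t^{1/2}$, apply (6) to $\Psi_2$ given $\Psi_1$, with radius $t^{1/2}$. Otherwise $\|w_1\|\ge1/2$, and the event in (6) implies $\|\Psi_1w_1-a\|\le Ct^{1/2}$. Then apply (6) to $\Psi_1$.

(d) Let $Z$ be as in Remark 1. The singular values of $p^{-1/2}Z$ lie in $[c,C]$ with probability tending to one. The entries of $a^TZ$ are independent and sub-Gaussian, which gives (5). The entries of $Zw$ are independent and have bounded densities (Rudelson and Vershynin, 2015). A ball of radius $tp^{1/2}$ in $\mathbb R^p$ has volume at most $(Ct)^p$, which gives (6). So $p^{-1/2}Z$ is diffuse. The same argument applies to a Gaussian matrix in a subspace of dimension at least $p/2$. All the assertions now follow from (c). $\square$

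### 6.3 Hidden perturbations

For a frame $\Phi$ in the range of $\Omega$, let
$$\Omega_\Phi=\Omega-\Omega\Phi(\Phi^T\Omega\Phi)^{-1}\Phi^T\Omega.$$
This is the covariance of $x\sim N_p(0,\Omega)$ given $\Phi^Tx$.

**Lemma 6.2.** *Let $\Omega$ be nonrandom, with nonzero eigenvalues in $[c_0^{-1},c_0]$. Let $\Phi$ be a diffuse frame and $L$ an incoherent matrix, both with columns in the range of $\Omega$. Let $P_0$ be a nonrandom projector of bounded rank on $\mathbb R^m$, and let $\zeta$ be a random matrix with*
$$\|\zeta\|^2=O_P(n\tau),\qquad\|\zeta P_0\|^2=O_P(k\tau). \tag{8}$$
*Given $(\Phi,L,\zeta)$, let $E_\Phi$ have $m$ independent $N_p(0,\Omega_\Phi)$ columns. Let $O$ be independent of these variables and uniform among the orthogonal matrices with $OP_0=P_0$. Then*
$$(E_\Phi+L\zeta)O\approx E_*.$$

No independence among $\Phi$, $L$ and $\zeta$ is assumed.

*Proof.* We work in the range of $\Omega$ and multiply by $\Omega^{-1/2}$. By Lemma 6.1(c), we may then assume $\Omega=I$ and $\Omega_\Phi=I-\Phi\Phi^T$. We condition $(\Phi,L,\zeta)$ on an event of probability at least $1-\eta$ on which the bounds for $\Phi$ and $L$ apply and (8) holds with fixed constants. It suffices to prove the claim for each such conditional law. Let $q$ be the number of columns of $\Phi$, and put $M=L\zeta O$.

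Fix $s\in(0,1)$. Multiply $(E_\Phi+L\zeta)O$ by $s$ and add $(1-s^2)^{1/2}$ times an independent standard Gaussian matrix. Given $(\Phi,M)$, the result has mean $sM$ and independent Gaussian columns with covariance $I-s^2\Phi\Phi^T$. Its density relative to the standard Gaussian law is
$$\ell(x)=\mathbb E_g\exp\{\langle x,w\rangle-\langle w,w\rangle/2\},\qquad w=s(M+\mathrm i\,\Phi g).$$
Here $g$ is a standard Gaussian $q\times m$ matrix, and $\langle x,y\rangle=\operatorname{tr}(x^Ty)$ is bilinear. The formula is checked by taking characteristic functions. All the integrals converge absolutely because $s<1$.

Let primes denote an independent copy. The Gaussian integral of $\ell\ell'$ equals $\mathbb E_{g,g'}\exp\langle w,w'\rangle$. The cross terms in the exponent are purely imaginary, so this is at most
$$e^{s^2\langle M,M'\rangle}\,\mathbb E_{g,g'}\,e^{-s^2\langle g,\Phi^T\Phi'g'\rangle}\le e^{s^2\langle M,M'\rangle}u^{-mq},\qquad u^2=1-\|\Phi^T\Phi'\|^2.$$
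Hence the $\chi^2$ divergence of the mixture from the standard Gaussian law satisfies
$$(1+\chi^2)^2\le\mathbb E(u^{-2mq})\ \mathbb E\exp(2s^2\langle M,M'\rangle). \tag{9}$$

For the first factor, note that $u=\min_{\|w\|=1}\operatorname{dist}(\Phi w,\operatorname{span}\Phi')$. Lemma 6.1(b) gives $\mathbb P(u\le t)\le(Ct)^{cp}$. With $\delta=1/(2C)$,
$$\mathbb E(u^{-2mq};u\le\delta)\le\sum_{j\ge1}(2^j/\delta)^{2mq}\,2^{-jcp}\to0,$$
because $mq=o(p)$. On $\{u>\delta\}$ we have $u^{-2}\le\exp(\|\Phi^T\Phi'\|^2/\delta^2)$. By Lemma 6.1(a), this part contributes at most $\exp(Ck^2m/p)\to1$.

For the second factor, we use the bound $\mathbb E\exp\operatorname{tr}(SO_0)\le\exp(C\|S\|_F^2/l)$ for a uniform orthogonal $l\times l$ matrix $O_0$. To see it, take $O_0$ to be the polar factor of a standard Gaussian matrix $Z$. Then $\mathbb E(Z\mid O_0)=c_lO_0$ with $c_l=\mathbb E\|Z\|_*/l\ge cl^{1/2}$, and Jensen's inequality applies.

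Now $\langle M,M'\rangle=\operatorname{tr}(SO'O^T)$ with $S=\zeta^TL^TL'\zeta'$. Put $x=\|L^TL'\|$. By (8),
$$|\operatorname{tr}(SP_0)|\le Ck\tau x,\qquad\|S\|_F^2\le Ckn^2\tau^2x^2.$$
The matrix $O'O^T$ is the identity on the range of $P_0$ and is uniform on its complement. The complement has dimension zero or of order $n$. Averaging over $O$ and $O'$, we bound the second factor by
$$\mathbb E\exp(Ck\tau x+Ckn\tau^2x^2)\le e^{C\rho}\,\mathbb E\exp(Ckn\tau^2x^2/\rho)\le e^{C\rho}.$$
The first step uses $k\tau x\le\rho+k^2\tau^2x^2/\rho$ and $k\le n$. The second uses Lemma 6.1(a) and $k^2n\tau^2/p=\rho^2$.

Thus $\chi^2\to0$ in (9), uniformly in $s$. Total variation is lower semicontinuous under weak convergence, so we may let $s\to1$. $\square$

### 6.4 Structure of the transformed data

In this subsection, we assume (C-i), (C-ii) and either model. Put $F_1=O_1^TF$ and $E_1=EO_1$, so that $X_1=HF_1^T+E_1$. Let $s_r$ and $\hat U$ denote the singular values and the $k$ leading right singular vectors of $X_1$. Let $\Phi$ be an orthonormal basis of the projection of $\operatorname{span}\hat H$ onto $\mathcal C$.

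**Lemma 6.3.** *The following hold.*

*(a) $kn^{1/2}/(s_k-s_{k+1})=o_P(1)$.*

*(b) $\|(H^T\hat H)^{-1}\|^2=O_P(\tau)$.*

*(c) $\|\Phi^TE_1(I-\hat U\hat U^T)\|^2=O_P(n)$.*

*(d) $\Phi$ is diffuse.*

*Proof.* Let $\sigma$ be the least singular value of $F_1$. If $d\ge1$, then $k=o(n)$, and $P_1$ projects onto a uniformly random half of the complement of $D$. Hence all singular values of $P_1F\Gamma^{-1/2}$ and $(P_2-P_D)F\Gamma^{-1/2}$ tend to $2^{-1/2}$ in probability. For every $d$, therefore, $n\lambda/\sigma^2=O_P(1)$, and (3) gives $(np)^{1/2}=o_P(\sigma^2)$.

Put $\kappa=\operatorname{tr}\Omega\asymp p$, $\tilde F=F_1+E_1^TH$ and $\Delta=E_1^TAE_1-\kappa I$. Then
$$X_1^TX_1=\tilde F\tilde F^T+\kappa I+\Delta,\qquad\|\Delta\|=O_P\{(np)^{1/2}\},\qquad\|\tilde F-F_1\|^2=O_P(n). \tag{10}$$
By Weyl's inequality, $s_k^2\ge\kappa+\sigma^2/2$ and $s_{k+1}^2\le\kappa+\sigma^2/4$ with probability tending to one. The quantity in (a) is then at most $Ckn^{1/2}(p^{1/2}\sigma^{-2}+\sigma^{-1})=O_P(\rho)$.

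By (10) and the Davis–Kahan theorem, the projectors $P_{\hat U}$, $P_{\tilde F}$ and $P_{F_1}$ differ by $o_P(1)$ in norm. Put $\Phi_1=\kappa^{-1/2}AE_1\hat U$. Then $H^T\Phi_1=0$, $\|\Phi_1^T\Phi_1-I\|=o_P(1)$, and
$$X_1\hat U=H\tilde F^T\hat U+\kappa^{1/2}\Phi_1. \tag{11}$$
Consequently,
$$\hat H(H^T\hat H)^{-1}=H+\Phi_1\Upsilon,\qquad\Upsilon=\kappa^{1/2}(\tilde F^T\hat U)^{-1},\qquad\|\Upsilon\|^2=O_P\{p/(n\lambda)\}. \tag{12}$$
This proves (b).

The columns of $\Phi$ lie in the span of the nearly orthonormal matrix $(H,\Phi_1)$. Also $\|H^TE_1\|^2=O_P(n)$, and
$$\Phi_1^TE_1(I-\hat U\hat U^T)=\kappa^{-1/2}\hat U^T\Delta(I-\hat U\hat U^T).$$
This proves (c).

For (d), choose an orthogonal matrix $(U,Q)$, depending only on $F_1$, with $\operatorname{span}U=\operatorname{span}F_1$. The matrices $E_U=E_1U$ and $E_Q=E_1Q=X_1Q$ are independent of each other and of $(H,F,O_1)$. Put
$$T_U=U^T\hat U,\quad T_Q=Q^T\hat U,\quad\Delta_Q=E_Q^TE_Q-\kappa I,\quad\Lambda_0=\operatorname{diag}(s_1^2-\kappa,\dots,s_k^2-\kappa).$$
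The eigenvector equation gives $T_Q\Lambda_0=E_Q^TX_1UT_U+\Delta_QT_Q$. With probability tending to one, $\|\Delta_Q\|\,\|\Lambda_0^{-1}\|\le1/2$, and so
$$X_1\hat U=X_1UT_U+E_QT_Q,\qquad T_Q=\sum_{j\ge0}\Delta_Q^jE_Q^TX_1UT_U\Lambda_0^{-j-1}. \tag{13}$$

Under (M-i), put
$$\Phi_0=\hat H,\qquad\Psi=(H,\ p^{-1/2}E_U),\qquad\Xi=\begin{pmatrix}F_1^T\hat U\\p^{1/2}T_U\end{pmatrix}\operatorname{diag}(s_1,\dots,s_k)^{-1}.$$
Under (M-ii), put
$$\Phi_0=\Phi_1,\qquad\Psi=p^{-1/2}E_U,\qquad\Xi=(p/\kappa)^{1/2}T_U.$$
In both cases $\Psi$ is independent of $E_Q$ and is diffuse by Lemma 6.1. Using $E_Q^TH=0$ under (M-ii), we obtain from (13)
$$\Phi_0=\Psi\Xi+\sum_{j\ge0}E_Q\Delta_Q^jE_Q^T\Psi\Xi\Lambda_0^{-j-1}. \tag{14}$$

The singular values of $\Xi$ lie in $[c,C]$ with probability tending to one. Under (M-ii), this holds because those of $T_U$ tend to one. Under (M-i), we also use
$$\|X_1\hat Uv\|^2\asymp\|F_1^T\hat Uv\|^2+p\|v\|^2\quad\text{uniformly in }v,$$
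which follows from (10) and (11).

We restrict to an event, of probability arbitrarily close to one, on which the preceding statements and the bounds for $\Psi$ apply and, for a constant $C_1$,
$$\|E_Q\|\le C_1p^{1/2},\qquad\|\Delta_Q\|\le C_1(np)^{1/2},\qquad\|\Lambda_0^{-1}\|\le\{2C_1(np)^{1/2}\}^{-1}.$$
By (14), for every unit vector $w$ and every $a$,
$$\|\Phi_0w-a\|\ge c\min_{\|v\|=1}\operatorname{dist}\{\Psi v,\operatorname{span}(a,E_Q)\}.$$
Lemma 6.1(b), applied given $E_Q$, proves (6) for $\Phi_0$.

To prove (5), fix a unit vector $a$ and let $a_j=\{C_1(np)^{1/2}\}^{-j-1}E_Q\Delta_Q^jE_Q^Ta$. These vectors depend only on $E_Q$, and $\|a_j\|\le n^{-1/2}\|E_Q^Ta\|$. By (14),
$$\|a^T\Phi_0\|\le C\Big(\|a^T\Psi\|+\sum_{j\ge0}2^{-j-1}\|a_j^T\Psi\|\Big).$$
On $\{\|E_Q^Ta\|^2\le4c_0n\}$, condition on $E_Q$. Jensen's inequality and (5) for $\Psi$ then give the required bound.

On the complement, we use the first identity in (13), together with $\|T_Q\|\le1$ and $s_k^2\ge\kappa$. It gives
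$$\|a^T\Phi_0\|\le C\|a^T\Psi\|+Cp^{-1/2}\|E_Q^Ta\|.$$
The two terms on the right are independent, and
$$\mathbb E\big[\exp\{\|E_Q^Ta\|^2/(8c_0)\};\ \|E_Q^Ta\|^2>4c_0n\big]\le2^{n/2}e^{-n/2}\le1.$$
This proves (5) for $\Phi_0$. Finally, $\Phi_0$ is a nearly orthonormal basis of $\operatorname{span}\Phi$, so Lemma 6.1(c) gives (d). $\square$

Let $\mathcal F$ be the $\sigma$-field generated by $H$, $F$, $O_1$, $(X_1)_{[k]}$, $\Phi^TEP_2$ and $R_+$. Put
$$\zeta_1=(\Phi^T\Omega\Phi)^{-1}\Phi^TER,\qquad\zeta_2=F^TR.$$
The projector $\Pi$ and the matrices $\zeta_1,\zeta_2$ are $\mathcal F$-measurable, since $\hat H^TX_1=\hat H^T(X_1)_{[k]}$ determines $\Phi^TE_1$.

**Lemma 6.4.** *The transformation is defined with probability tending to one, and $\zeta_1,\zeta_2$ satisfy (8) with $P_0=P_{D_*}$. On an enlarged probability space, there is a matrix $E_\Phi$ with independent $N_p(0,\Omega_\Phi)$ columns given $\mathcal F$ such that, with probability tending to one,*
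$$YR=BD_*^T+E_\Phi+\Omega\Phi\zeta_1,\qquad W=YR+H\zeta_2. \tag{15}$$

*Proof.* Given $O_1$, the matrix $EP_2$ is independent of $(H,F,X_1)$. Also $BD^T$ has rank at most $d$, and $\Phi$ is incoherent. Hence
$$\|\Phi^TEP_2\|^2=O_P(n),\qquad\|\Phi^TEP_D\|^2=O_P(k),\qquad\|\Phi^TBD^T\|^2=O_P(k). \tag{16}$$
Note that $\hat H^TY=\hat H^T\Phi\Phi^TY$.

Let $d\ge1$. The out-of-sample scores span the same space as
$$S=P_2F\Gamma^{-1/2}+P_2Y^T\hat H(H^T\hat H)^{-1}\Gamma^{-1/2}.$$
By (16) and Lemma 6.3(b), the second term has squared norm $O_P(\tau/\lambda)=o_P(1)$. Its projection by $P_D$ has squared norm $o_P(k/n)$. Thus the least singular value of $S$ exceeds $1/2$ with probability tending to one, and (C-ii) gives $\|P_DS\|^2=O_P(k/n)$.

Since $\Pi=P_{O_1\hat U}+P_S$ and $O_1^TD=0$, we obtain
$$\Pi P_D=P_2\Pi P_D,\qquad\|\Pi P_D\|^2=O_P(k/n). \tag{17}$$
By (C-iii), $\tilde D^T\tilde D\succeq D_*^TD_*$ with probability tending to one, so the transformation is defined.

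For every $d$, Lemma 6.3(c) and (16) give $\|\Phi^TE(I-\Pi)\|^2=O_P(n)$. By (16) and (17), $\|\Phi^TE(I-\Pi)P_D\|^2=O_P(k)$, and hence $\|\Phi^TEP_{\tilde D}\|^2=O_P(k)$.

Fix a unit vector $v\in\mathbb R^m$. Given everything except $R_+$, the vector $(I-P_{\tilde D})Rv$ has norm at most one and a uniform direction in the range of $I-\Pi-P_{\tilde D}$. This range has dimension $m$. The conditional mean of $\|\Phi^TE(I-P_{\tilde D})Rv\|^2$ is therefore at most $\|\Phi^TE(I-\Pi)\|_F^2/m=O_P(k)$. We conclude that
$$\|\Phi^TER\|^2=O_P(n),\qquad\|\Phi^TERP_{D_*}\|^2=O_P(k). \tag{18}$$
This gives (8) for $\zeta_1$. By (7),
$$\zeta_2=-(\hat H^TH)^{-1}\hat H^TYR. \tag{19}$$
Lemma 6.3(b), (16) and (18) now give (8) for $\zeta_2$.

It remains to identify the conditional law of
$$E^\sharp=\{I-\Omega\Phi(\Phi^T\Omega\Phi)^{-1}\Phi^T\}ER.$$
We apply Theorem 1 to $X_1$ with $\omega=c_0$. Under (M-i), we condition on $(H,F,O_1)$ and take $K=0$. Under (M-ii), we condition on $O_1$ and take $K=H$. Conditioning also on the rest of $F$ then changes nothing, since $F$ is independent of $E$. In either case, the conditional law of $X_1$ given $\mathcal F$ is $\nu$, and Lemma 6.3(a) gives $\mathbb E\,d_{TV}(\nu,\gamma)\to0$.

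Under $\gamma$, $E_1$ is a Gaussian matrix conditioned on $\Phi^TE_1$ and $E_1\hat U$, with $\Phi$ and $\hat U$ treated as fixed. Independently of it, $EP_2$ is Gaussian conditioned on $\Phi^TEP_2$. The frame $R$ is orthogonal to $O_1\hat U$. So, if $\nu$ is replaced by $\gamma$, the columns of $E^\sharp$ are independent $N_p(0,\Omega_\Phi)$ vectors given $\mathcal F$. A conditional maximal coupling gives (15). $\square$

### 6.5 Proof of Theorem 2

Let $O$ be as in Lemma 6.2 with $P_0=P_{D_*}$. By the choice of $R_+$, the matrices $WO$ and $W$ have the same law. Also $D_*^TO=D_*^T$.

In (15), take $L=(\Omega\Phi,H)$ and stack $\zeta_1,\zeta_2$ into $\zeta$. The matrix $L$ is incoherent by (M-i), Lemma 6.3(d) and Lemma 6.1(c). Lemma 6.2 gives $W\approx Y_*$.

Suppose that the second assertion fails. Along a subsequence, there are then events determined by $(H,F)$, of probability at least $c$, on which the difference of probabilities has one sign and absolute value at least $c$. Conditioning $(H,F)$ on these events preserves (M-i), (C-ii) and independence from $E$. This contradicts the first assertion for the conditioned model. $\square$

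### 6.6 Proofs of Theorem 3 and Corollary 1

Under (M-ii), $AW=YR$. The argument of Section 6.5 with $L=\Omega\Phi$ gives $AW\approx Y_*$. By (12), (19) and $H^TY=0$, we have $\zeta_2=-\Upsilon^T\Phi_1^TYR$. Then (16) and (18) give
$$\|W-AW\|^2=\|\zeta_2\|^2=O_P(p/\lambda).$$

For the inner products, put $M=BD_*^T+\Omega\Phi\zeta_1$. By (15), with probability tending to one,
$$W^TW=(M+E_\Phi)^T(M+E_\Phi)+\zeta_2^T\zeta_2. \tag{20}$$
We shall move the remainder $\zeta_2$ from the fixed directions $H$ to random directions.

Given $\mathcal F$, draw a uniform frame $G$ of $k$ vectors in $\mathcal C$, orthogonal to the columns of $B$, $\Phi$ and $\Omega\Phi$, independently of $E_\Phi$. The range of $\Omega_\Phi$ is the orthogonal complement of $\Phi$ in $\mathcal C$. Its eigenvalues there lie in $[c_0^{-1},c_0]$, because
$$x^T\Omega_\Phi x=\min_w(x-\Phi w)^T\Omega(x-\Phi w).$$

Put $\Phi_+=(\Phi,G)$ and $\xi=G^TE_\Phi$. Gaussian regression on $\xi$ gives
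$$E^\circ:=(I-GG^T)E_\Phi=E_{\Phi_+}+(\Omega_\Phi G,\ G)\,\zeta_3,\qquad\zeta_3=\begin{pmatrix}(G^T\Omega_\Phi G)^{-1}\xi\\-\xi\end{pmatrix}.$$
Given $(\mathcal F,G,\xi)$, the columns of $E_{\Phi_+}$ are independent centered Gaussian vectors with covariance $(\Omega_\Phi)_G=\Omega_{\Phi_+}$. Given $(\mathcal F,G)$, the columns of $\xi$ are i.i.d. centered Gaussian vectors with bounded covariance, so $\zeta_3$ satisfies (8).

First apply Lemma 6.2 given $\mathcal F$, with $\Omega_\Phi$ and $G$ in place of $\Omega$ and $\Phi$, and with $P_0=0$. Its hypotheses hold with nonrandom constants, and the conditional law of $E^\circ$ is invariant under right rotations. Hence the total variation distance between the conditional laws of $E^\circ$ and $E_\Phi$ tends to zero uniformly. Since $M$ and $\zeta_2$ are $\mathcal F$-measurable and $G^T(M+E^\circ)=0$, equation (20) gives
$$W^TW\approx W_\circ^TW_\circ,\qquad W_\circ=M+E^\circ+G\zeta_2.$$

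Next, write
$$W_\circ=BD_*^T+E_{\Phi_+}+\Omega\Phi\zeta_1+G\zeta_2+(\Omega_\Phi G,\ G)\,\zeta_3.$$
By Lemmas 6.1 and 6.3(d), $\Phi_+$ is diffuse and the matrices multiplying $\zeta_1,\zeta_2,\zeta_3$ are incoherent. An unconditional application of Lemma 6.2, with $P_0=P_{D_*}$, gives $W_\circ O\approx Y_*$. Since $O^TW^TWO$ has the law of $W^TW$, we obtain $W^TW\approx Y_*^TY_*$. This proves Theorem 3.

For Corollary 1, the columns of $(1-\varepsilon)^{-1/2}Y_*$ are exactly the spike-free training samples and new observation that define $e_0(i)$. The corollary follows from Theorems 2 and 3. $\square$

### 6.7 Proof of Theorem 4

(i) After a right rotation, $X=(V,E_Q)$, where $V=(n\lambda)^{1/2}H+E_U$, and $E_U,E_Q$ are independent standard Gaussian matrices with $k$ and $m$ columns. Then
$$\|W\|_F^2=\|E_Q\|_F^2-\delta,\qquad\delta=\sum_{r\le k}s_r^2-\|V\|_F^2\ge0.$$
The variable $\|E_Q\|_F^2$ has the law of $\|Y_*\|_F^2$.

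Put $S=E_Q^TV$, and choose an $m\times k$ frame $Q_0$ with $\operatorname{tr}(Q_0^TS)=\|S\|_*$. Apply Ky Fan's maximum principle to the frame with blocks $(\cos\phi)I_k$ and $(\sin\phi)Q_0$. It gives
$$\delta\ge\sin(2\phi)\|S\|_*-\sin^2\!\phi\,\big(\|V\|_F^2-\|E_QQ_0\|_F^2\big).$$

Let $h^2=n(p+n\lambda)$ and $g=n\lambda+(np)^{1/2}$, so that $h\le g$. For suitable constants, the following hold together with probability at least $1/2$:
$$\|V\|_F^2-\|E_QQ_0\|_F^2\le Ckg,\qquad\|S\|\le Ch,\qquad\|S\|_F^2\ge ckh^2.$$
The first two follow from the standard norm bounds. For the third, note that $\|V\|_F^2/\{k(p+n\lambda)\}\to1$ in probability. Given $V$, the variable $\|S\|_F^2$ is a nonnegative Gaussian quadratic form with mean $m\|V\|_F^2$. Such a form is below $t$ times its mean with probability $O(t^{1/2})$.

On this event, $\|S\|_*\ge\|S\|_F^2/\|S\|\ge ckh$. Taking $\phi$ to be a small multiple of $h/g$, we get
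$$\delta\ge ckh^2/g\ge c(np)^{1/2}\min(\rho,1).$$
The last step follows by separating the cases $n\lambda\ge(np)^{1/2}$ and $n\lambda<(np)^{1/2}$.

The variable $z=(\|E_Q\|_F^2-pm)/(np)^{1/2}$ is tight. If $\rho\not\to0$, then
$$\mathbb E\arctan z-\mathbb E\arctan\{z-\delta/(np)^{1/2}\}$$
is bounded away from zero along a subsequence. This contradicts $\|W\|_F\approx\|Y_*\|_F$.

(ii) Write $\theta=\theta_a$. Given $f$, the rows of $v_a^{-1/2}X^{(a)}$ are independent $N_n(0,I+\theta ff^T)$ vectors. The rows of $v_a^{-1/2}Z$ are independent $N_n(0,I+\theta I)$ vectors. Let $\ell_1,\ell_2$ be the unconditional densities of these two matrices relative to the standard Gaussian law.

For row covariances $I+K_1$ and $I+K_2$, the inner product of the densities is $\det(I-K_1K_2)^{-p/2}$. With $f'$ an independent copy of $f$, it follows that
$$\|\ell_1-\ell_2\|_{L^2}^2=\mathbb E\{1-\theta^2(f^Tf')^2\}^{-p/2}-2(1-n\theta^2)^{-p/2}+(1-\theta^2)^{-np/2}.$$
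Since $n/p\to0$, the first integrand is eventually at most $\exp\{a^2(f^Tf')^2/n\}$. This is uniformly integrable for small $a$. By the central limit theorem, the display tends to
$$(1-a^2)^{-1/2}-e^{a^2/2}=O(a^4).$$

Thus $\limsup d_{TV}(X^{(a)},Z)\le Ca^2$, and so $\limsup d_{TV}(X^{(a)},X^{(2a)})\le Ca^2$. On the other hand, the central limit theorem for the sum of squares shows that the distance between the two targets is eventually at least $ca$. A randomized transformation cannot increase total variation, so the claim holds for small $a$. $\square$

### 6.8 Proof of Theorem 5

We condition on $Y$ and put $\Delta=Y^TY-\kappa I$. We may assume $\|\Delta\|_F\le Cn\psi^{1/2}$, so that $k^{1/2}\|\Delta\|_F=o(n\lambda)$. Then $\hat P$ is the leading spectral projector of $G=FF^T+\Delta$, whereas $P_F$ is uniformly distributed.

Given $F$, draw $O$ uniformly among the orthogonal $n\times n$ matrices whose first $k$ columns span the range of $\hat P$. In this proof, let $F_1,F_2$ be the first $k$ and the last $n-k$ rows of $O^TF$. Let $G_{ij}$ and $\Delta_{ij}$ be the corresponding blocks of $O^TGO$ and $O^T\Delta O$.

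Fix $\eta\in(0,1)$, put $\sigma^2=\eta n\lambda$, and let $\mathcal E=\{F_1F_1^T\succeq\sigma^2I\}$. We have $\|(F^TF)^{-1}\|=O_P\{1/(n\lambda)\}$. Weyl's inequality therefore shows that $\limsup\mathbb P(\mathcal E^c)\to0$ as $\eta\to0$. For large $p$, we have $\|\Delta\|\le\sigma^2/10$.

The invariance equation $G_{21}=0$ reads $F_2=-\Delta_{21}F_1^{-T}$. For every $O$ and every $F_1$ satisfying $\mathcal E$, this value of $F_2$ gives $G_{11}\succeq0.9\sigma^2I$ and $G_{22}\preceq0.11\sigma^2I$. The invariant subspace is then automatically the leading one.

The Jacobian of $G_{21}$ with respect to $F_2$ is $|\det F_1|^{n-k}$. With respect to the subspace, it is $\det(G_{11}\otimes I-I\otimes G_{22})$. By the change of variables formula, on $\mathcal E$ the conditional density of $O$ given $F_1$, relative to Haar measure, is proportional to $e^{\ell(O)}$, where
$$\ell(O)=-\tfrac12\|F_2\Lambda^{-1/2}\|_F^2+\log\det(G_{11}\otimes I-I\otimes G_{22}).$$

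Put $u=\|\Delta\hat P\|_F$. We differentiate along $Oe^{t\xi}$ with $F_1$ fixed, where $\xi$ is skew-symmetric and $\|\xi\|_F\le1$. The function $\ell$ is unchanged by orthogonal transformations of the last $n-k$ columns of $O$, so we may take $\xi_{22}=0$. Then
$$\|\dot\Delta_{11}\|_*\le2u,\quad\|\dot\Delta_{22}\|_*\le2u,\quad\|F_2\|_F\le u/\sigma,\quad\|\dot F_2\|_F\le2\|\Delta\|/\sigma\le\sigma.$$
Hence $\|\dot G_{11}\|_*\le2u$ and $\|\dot G_{22}\|_*\le4u$, and
$$|\dot\ell|\le u/\lambda+Cnu/\sigma^2\le Cu/(\eta\lambda).$$

Haar measure on the special orthogonal group satisfies $\int|f-\int f|\le Cn^{-1/2}\int\|\nabla f\|$. For $n\ge3$, this follows from its Ricci curvature being of order $n$ (Bakry and Ledoux, 1996), and for $n=2$ it is elementary. By the invariance just noted, the two components of the orthogonal group have equal conditional mass. Applying the inequality to the conditional density, we get
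$$d_{TV}(\hat P,P_F)\le\mathbb P(\mathcal E^c)+C\,\mathbb E(u;\mathcal E)/(\eta\lambda n^{1/2}).$$

On $\mathcal E$,
$$\|(I-P_F)\hat P\|_F=\|F_2(F^TF)^{-1/2}\|_F\le u/\sigma^2,$$
so that $u\le\|\Delta P_F\|_F+u/10$. Also $\mathbb E\|\Delta P_F\|_F^2=k\|\Delta\|_F^2/n$. The second term in the total variation bound is therefore at most $Ck^{1/2}\|\Delta\|_F/(\eta n\lambda)\to0$. Letting $\eta\to0$ proves the first assertion.

The second assertion follows because $\|(X-Y)(I-\hat P)\|_F=\|F_2\|_F\le u/\sigma$ on $\mathcal E$. $\square$
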